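# Refinement Amplifies Discretization Mismatch in Fourier Neural Operators at the Exact Worst-Case Rate $M^{1/2}(\log M)^{-3/8}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) evaluated on two nested grids returns two values at each common grid point. Their difference is known to stay bounded under dyadic refinement of a smooth input. In this work, we determine how large it can become when all nested refinements are allowed and only the $L^p$ norm of the input is controlled. For every FNO with a Lipschitz activation and every square-integrable input, the mismatch at almost every point is $o(M^{1/2}(\log M)^{-3/8})$, where $M$ is the finer resolution. This rate cannot be improved by any factor tending to zero, and one input shows this for all nondegenerate ReLU and GeLU networks at once. For $1<p<\infty$, the exact rate is $M^{1/p}(\log M)^{(\kappa_p-1)/p}$ with $\kappa_p=(p-1)^{p-1}/p^p$, in every dimension and at every depth. The same function gives the largest amplification over finitely many refinements of a smooth input. Both results follow from sharp maximal inequalities for Riemann sums.

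## 1 Introduction

### 1.1 Background

The weights of an FNO (Li et al., 2021) can be used on any sufficiently fine uniform grid, but the output depends on the grid. Lanthaler et al. (2024) bounded the distance to the continuous model for inputs in $H^s$ with $s>d/2$. Bendahi et al. (2026) extended this analysis to other kernels and to nonsmooth activations.

Gao et al. (2025) studied the difference between two discretizations, called the discretization mismatch error (DME). Their upper bound may grow with the finer resolution. As Subedi & Tewari (2026) point out, such a bound is inconclusive without a lower bound.

### 1.2 Motivation

Anonymous (2026) compared the two outputs only at common grid points. For a single layer in one dimension, this pointwise DME is $O((1-2^{-r})/N)$ at resolutions $N$ and $M=2^rN$, so it is bounded in $M$.

That analysis uses powers of two because of the FFT, although every multiple $M$ of $N$ has the same common points. It also assumes a $C^1$ input, although its experiment with a discontinuous input suggests that less is needed. Either restriction can be dropped alone. Bounded inputs have bounded mismatch under all refinements, and $L^p$ inputs have almost everywhere bounded mismatch under dyadic ones (Lemma 3.3 and Remark 3.8). We ask what happens when both are dropped.

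> *By how much can refinement amplify the mismatch at a common grid point?*

The question leads to Riemann sums of Lebesgue integrable functions. They converge almost everywhere along divisibility chains (Jessen, 1934). For $p>1$, they also converge along the integers generated by finitely many primes (Dubins & Pitman, 1979). Along all integers they can diverge (Marcinkiewicz & Zygmund, 1937; Ursell, 1937), even for bounded functions (Rudin, 1964). We need the exact speed of this divergence, which to our knowledge has not been determined.

### 1.3 Contribution

For $1<p<\infty$, define

$$\kappa_p:=\max_{0\le t\le1}t(1-t)^{p-1}=\frac{(p-1)^{p-1}}{p^p},\qquad \rho_p(M):=M^{1/p}(1+\log M)^{(\kappa_p-1)/p}.$$

#### 1.3.1 Exact growth of the pointwise DME

Theorem 3.6 shows that the pointwise DME of an $L^p$ input is $o(\rho_p(M))$ almost everywhere, and that this is optimal. Theorem 3.7 shows that the largest mismatch over refinement factors up to $X$ has worst-case $L^p$ size of order $\rho_p(X)\|a\|_p$, already for smooth inputs $a$. Both lower bounds hold for typical weights at any depth.

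#### 1.3.2 Sharp maximal inequalities for Riemann sums

Theorem 3.5 gives the corresponding statements for Riemann sums. The main idea is to select, at each point, the resolution that maximizes a penalized average. Optimality imposes one condition for each prime factor of that resolution. These conditions are independent, and each gains a factor of about $\kappa_p$.

#### 1.3.3 Comparison with existing bounds

Table 1 compares the settings. A standard truncation argument gives $o(M^{1/p})$ for any sequence of averaging operators; see Akcoglu et al. (2000) for normalization questions of this kind in ergodic theory. The logarithmic saving in $\rho_p$ comes from the arithmetic of the grids. Our examples treat primes as independent coordinates, as do those of Rudin (1964) and Karagulyan (2009).

Table 1: Bounds for the pointwise DME.

| | Anonymous (2026) | This work |
|---|---|---|
| Input | $H^s$, $s>3/2$ | $L^p$, $1<p<\infty$ |
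| Refinements | $M=2^rN$ | all multiples of $N$ |
| Depth and dimension | one | arbitrary |
| Dependence on $M$ | bounded | $o(\rho_p(M))$ almost everywhere |
| Lower bound | none | matching |

## 2 Preliminaries

### 2.1 Architecture of the discretized FNO

Let $\Lambda_M:=\{0,1/M,\dots,(M-1)/M\}^d$, viewed as a subgroup of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $K:=\{k\in\mathbb Z^d:\|k\|_\infty\le k_{\max}\}$. For $a:\mathbb T^d\to\mathbb R$ and $M>k_{\max}$, an FNO with $T\geq1$ layers is defined by $v_0^M:=Pa$ and

$$v_{t+1}^M(x):=\sigma\Big(W_tv_t^M(x)+\frac1{M^d}\sum_{y\in\Lambda_M}\sum_{k\in K}R_t^ke^{-2\pi ik\cdot y}v_t^M(x+y)+b_t\Big),\qquad \Psi_\theta^M(a):=Qv_T^M.$$

The parameter $\theta$ consists of $P,Q^\top,b_t\in\mathbb R^{d_v}$, $W_t\in\mathbb R^{d_v\times d_v}$ and $R_t^k\in\mathbb C^{d_v\times d_v}$, with $R_t^{-k}=\overline{R_t^k}$.

For $x\in\Lambda_M$, this is the usual discretized FNO. For general $x$, it is the same network run on the grid $x+\Lambda_M$. The output is therefore defined almost everywhere for $a\in L^p$.

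### 2.2 Pointwise discretization mismatch error

Throughout, $N>k_{\max}$ and $N\mid M$. The point $x$ belongs to both $x+\Lambda_N$ and $x+\Lambda_M$, and the pointwise DME is

$$E_{N,M}(a)(x):=\big|\Psi_\theta^M(a)(x)-\Psi_\theta^N(a)(x)\big|.$$

Integrating in $x$ averages over the common grid points and over the placement of the grid.

### 2.3 Riemann sums

We write

$$A_mf(x):=m^{-d}\sum_{y\in\Lambda_m}f(x+y).$$

The letter $\ell$ always denotes a prime, and $|U|$ is the measure of a set $U$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and, when a network is involved, on the network.

## 3 Main results

Fix $1<p<\infty$. The upper bounds use only (A1) below. Each lower bound needs one nondegeneracy condition, since a network without Fourier weights has no mismatch.

**Assumption 3.1.**

(A1) *The activation $\sigma:\mathbb R^{d_v}\to\mathbb R^{d_v}$ is Lipschitz.*

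(A2) *For each $t$, $\sigma$ is differentiable, with Jacobian $J_t$, at the constant pre-activation of layer $t$ for the input $a=0$. Moreover,*
$$\gamma_0:=QJ_{T-1}(W_{T-1}+R_{T-1}^0)\cdots J_0(W_0+R_0^0)P-QJ_{T-1}W_{T-1}\cdots J_0W_0P\ne0.$$

(A3) *There is a Lipschitz, positively homogeneous map $\sigma_\infty$ such that $\sigma-\sigma_\infty$ is bounded. Moreover, $\gamma_\infty:=Qw_T\neq0$, where $u_0:=P$, $w_0:=0$ and*
$$u_{t+1}:=\sigma_\infty(W_tu_t),\qquad w_{t+1}:=\sigma_\infty\big(W_tw_t+R_t^0(u_t+w_t)\big).$$

**Remark 3.2.** For GeLU and sigmoid, (A2) holds for almost every $\theta$. For GeLU and ReLU with independent centered nondegenerate Gaussian weights, (A3) holds with probability at least $1-T2^{-d_v}$. See Appendix B.1.

We first relate the network to Riemann sums. The proof is in Appendix B.2.

**Lemma 3.3.** *Suppose that (A1) holds. Then, pointwise,*

$$|\Psi_\theta^M(a)-\Psi_\theta^M(a')|\lesssim|a-a'|+A_M|a-a'|,\tag{1}$$

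$$E_{N,M}(a)\lesssim|a|+A_N|a|+A_M|a|.\tag{2}$$

*If $a$ is $\Lambda_N$-periodic, then*

$$v_{t+1}^M=\sigma\big(W_tv_t^M+R_t^0A_Mv_t^M+b_t\big).\tag{3}$$

The next lemma is the source of the exponent $\kappa_p$. Put

$$\eta_\ell:=\ell^{-1/(2p)},\qquad g(m):=\prod_{\ell\mid m}\frac{\kappa_p\,\eta_\ell^{-(p-1)\eta_\ell}}{1-\eta_\ell},$$

so that $g(\ell)=\kappa_p+O(\ell^{-1/(2p)}\log\ell)$. The proof is in Appendix B.3.

**Lemma 3.4.** *Let $S\subset\mathbb N$ be finite and closed under taking divisors. For $s\ge1/2$ and $0\le f\in L^p$,*

$$\int\max_{m\in S}\frac{(A_mf)^p}{m^s}\le\sum_{m\in S}\frac{g(m)}{m^s}\int f^p.$$

From it we obtain the exact growth of Riemann sums. The proof is in Appendices B.4 and B.5.

**Theorem 3.5.** *The following hold on $\mathbb T^d$, with constants independent of $d$.*

(i) *For $X\ge2$ and $f\in L^p$, $\ \|\max_{m\le X}A_m|f|\|_p\lesssim\rho_p(X)\|f\|_p$.*

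(ii) *For $\lambda>0$ and $f\in L^p$,*
$$\Big|\Big\{\sup_m\frac{A_m|f|}{\rho_p(m)}>\lambda\Big\}\Big|\lesssim\frac{\|f\|_p^p}{\lambda^p},\qquad\text{and}\qquad A_m|f|=o(\rho_p(m))\ \text{ a.e.}$$

(iii) *For every large $X$, there is a set $U$ of positive measure with*
$$\Big\|\max_{m\le X}|A_m1_U-1_U|\Big\|_p\gtrsim\rho_p(X)\|1_U\|_p.$$

(iv) *For every positive sequence $\varepsilon_M\to0$, there is $0\le a\in L^p$ with*
$$\limsup_{M\to\infty}\frac{A_Ma}{\varepsilon_M\rho_p(M)}=\infty\quad\text{a.e.}$$

Our main theorem carries both directions through the nonlinear layers. The proof is in Appendix B.6.

**Theorem 3.6.**

(i) *Suppose that (A1) holds. For every $a\in L^p$, every $N$ and almost every $x$,*
$$E_{N,M}(a)(x)=o(\rho_p(M))\qquad(M\to\infty,\ N\mid M).$$

(ii) *For every positive sequence $\varepsilon_M\to0$, there are $a\in L^p$ and a set of full measure on which*
$$\limsup_{M\to\infty,\ N\mid M}\frac{E_{N,M}(a)(x)}{\varepsilon_M\rho_p(M)}=\infty$$
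*for every network satisfying (A1) and (A3) and every base resolution $N$.*

After translating $a$ by a typical vector, (ii) holds at every point of the unshifted grids $\Lambda_N$, and all sampled points are Lebesgue points of $a$. Thus the growth does not come from a choice of values on a null set.

The input in (ii) is necessarily unbounded. Over a finite range of refinements, the same amplification occurs for bounded smooth inputs. The proof is in Appendix B.7.

**Theorem 3.7.** *Suppose that (A1) and (A2) hold. For all large $X$, uniformly in $N$,*

$$\sup_{\substack{a\in C^\infty(\mathbb T^d)\\0\le a\le1,\ a\ne0}}\frac{\big\|\max_{m\le X}E_{N,mN}(a)\big\|_p}{\|a\|_p}\asymp\rho_p(X).$$

*The upper bound needs only (A1) and holds for all $a\in L^p$.*

**Remark 3.8.** By (2), each single refinement satisfies $\|E_{N,M}(a)\|_p\lesssim\|a\|_p$. The sequence $A_{2^rN}|a|$ is a reverse martingale, so Doob's inequality even gives $\|\sup_rE_{N,2^rN}(a)\|_p\lesssim\|a\|_p$. Iterating, as in the Dubins–Pitman theorem, covers refinement factors built from any fixed finite set of primes. Unbounded amplification therefore requires infinitely many primes, and it is invisible when the mismatch is averaged over $x$ one resolution at a time.

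## 4 Numerical Example

The mechanism can be computed by hand. Take ReLU, $d=d_v=T=1$, $P=Q=R_0^0=1$, and all other weights zero. Then $\Psi_\theta^M(a)=A_Ma$ for $a\ge0$. Table 2 lists the outputs for the binary input given in its first row.

Table 2: Outputs at four nested or overlapping refinements of the base grid.

| $\lfloor6Nx\rfloor\bmod6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $M=N$ | 1 | 0 | 0 | 0 | 1 | 0 |
| $M=2N$ | 1/2 | **1/2** | 0 | **1/2** | 1/2 | 0 |
| $M=3N$ | 2/3 | 0 | **2/3** | 0 | 2/3 | 0 |
| $M=6N$ | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | **1/3** |

The bold entries show that different refinements are worst on disjoint sets. When all primes up to $X$ are used, each squarefree $m\le X$ has such a set. If $m$ has $j$ prime factors, its set contributes about $4^{-j}\|a\|_2^2$ to the mean square mismatch. These contributions sum to order $X(\log X)^{-3/4}\|a\|_2^2$, in agreement with $\rho_2(X)^2$.

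## 5 Conclusion

We determined the exact worst-case growth of the pointwise DME for $L^p$ inputs. The rate is independent of depth, width and dimension. The extremal inputs oscillate on scales far below the mesh size, so the result is consistent with the bound of Anonymous (2026), whose constant involves the derivative of the input. When only an $L^p$ norm is controlled, the restriction on the refinement factors is what keeps the pointwise mismatch bounded.

## A Preliminaries

The operator $A_m$ is the conditional expectation onto the $\Lambda_m$-periodic functions. It satisfies $A_{mn}=A_mA_n$ for coprime $m,n$, and

$$A_{mN}[f(N\,\cdot)](x)=(A_mf)(Nx).\tag{4}$$

The function $\rho_p$ is increasing on $[1,\infty)$, with $\rho_p(1)=1$ and $\rho_p(mN)\le N\rho_p(m)$.

We use three classical results, each for $Z\ge2$.

- **Chebyshev.** The numbers of primes and of prime powers up to $Z$ are both $\asymp Z/\log Z$.
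- **Mertens.** We have $\sum_{\ell\le Z}1/\ell=\log\log Z+O(1)$ and $\sum_{\ell\le Z}(\log\ell)/\ell=\log Z+O(1)$.
- **Halberstam & Richert (1979).** If $g\geq0$ is multiplicative and at most $B$ on prime powers, then
$$\sum_{m\le Z}g(m)\le C_B\frac Z{\log Z}\prod_{\ell\le Z}\sum_{\nu\ge0}\frac{g(\ell^\nu)}{\ell^\nu}.$$

Below we abbreviate $\kappa=\kappa_p$ and $\rho=\rho_p$.

## B Proof

### B.1 Verification of Remark 3.2

For GeLU and sigmoid, $\gamma_0$ is real analytic in $\theta$. Take $W_t=0$, $R_t^0=I$ and $P=Q^\top=e_1$, and choose the biases successively so that every $J_t$ is invertible. The $J_t$ are diagonal, so $\gamma_0\ne0$. Hence $\gamma_0$ vanishes only on a null set.

For GeLU and ReLU, $\sigma_\infty$ is ReLU. Almost surely $P\ne0$. Condition on the earlier weights, and suppose that $t=0$ or $w_t\ne0$. Then $W_tw_t+R_t^0(u_t+w_t)$ has independent centered nondegenerate Gaussian entries, so $w_{t+1}=0$ with probability $2^{-d_v}$. Thus $w_T\neq0$ with probability at least $1-T2^{-d_v}$, and in that case $Qw_T\ne0$ almost surely. □

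### B.2 Proof of Lemma 3.3

Let $\delta_t(x)$ be the norm of the difference between the hidden states for $a$ and $a'$. By (A1), $\delta_{t+1}\lesssim\delta_t+A_M\delta_t$. Since $A_M^2=A_M$, induction gives (1).

The layers commute with translations, so a $\Lambda_N$-periodic input has $\Lambda_N$-periodic hidden states. For $k\in K\setminus\{0\}$, choose $z\in\Lambda_N$ with $e^{-2\pi ik\cdot z}\ne1$, which is possible because $N>k_{\max}$. The substitution $y\mapsto y+z$ shows that $\sum_{y\in\Lambda_M}e^{-2\pi ik\cdot y}v_t^M(x+y)=0$. This proves (3).

By (3), $\Psi_\theta^M(0)$ is a constant independent of $M$. Applying (1) with $a'=0$ at both resolutions gives (2). □

### B.3 Proof of Lemma 3.4

Define

$$D_m:=\{x:\ A_{m/\ell}f(x)\le\eta_\ell A_mf(x)\text{ for all }\ell\mid m\}.$$

Suppose that the maximum at $x$ is attained by $m$. Comparing $m$ with $m/\ell\in S$ gives $A_{m/\ell}f(x)\le\ell^{-s/p}A_mf(x)$, so $x\in D_m$. It therefore suffices to prove

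$$\int_{D_m}(A_mf)^p\le g(m)\int f^p.\tag{5}$$

We prove this on each grid $x+\Lambda_m$ and then integrate in $x$. Give the grid its uniform probability measure. On it, $A_mf$ equals the constant $\mu:=\mathbb Ef$, which we may assume is positive and finite. For $\ell\mid m$, let

$$B_\ell:=\{A_{m/\ell}f\le\eta_\ell\mu\},\qquad\beta_\ell:=\mathbb P(B_\ell).$$

Write the grid points as $x+j/m$ with $j\in(\mathbb Z/m\mathbb Z)^d$. The event $B_\ell$ depends only on $j\bmod\ell$. By the Chinese remainder theorem these events are independent, so $\mathbb P(D_m)=\prod_{\ell\mid m}\beta_\ell$. Since $B_\ell$ is $\Lambda_{m/\ell}$-periodic,

$$\mathbb E[f1_{B_\ell}]=\mathbb E[(A_{m/\ell}f)1_{B_\ell}]\le\eta_\ell\mu.$$

Let $\phi:=\prod_{\ell\mid m}\eta_\ell^{1_{B_\ell}}$. Jensen's inequality for the probability measure $f\,d\mathbb P/\mu$ gives

$$\mathbb E[f\phi^{1-1/p}]\ge\mu\exp\Big(\frac{p-1}p\sum_{\ell\mid m}\frac{\mathbb E[f1_{B_\ell}]}\mu\log\eta_\ell\Big)\ge\mu\prod_{\ell\mid m}\eta_\ell^{(p-1)\eta_\ell/p}.$$

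Hölder's inequality and independence give

$$\big(\mathbb E[f\phi^{1-1/p}]\big)^p\le\mathbb E[f^p]\,(\mathbb E\phi)^{p-1}=\mathbb E[f^p]\prod_{\ell\mid m}\big(1-(1-\eta_\ell)\beta_\ell\big)^{p-1}.$$

Combining these estimates,

$$\mu^p\,\mathbb P(D_m)\le\mathbb E[f^p]\prod_{\ell\mid m}\eta_\ell^{-(p-1)\eta_\ell}\,\beta_\ell\big(1-(1-\eta_\ell)\beta_\ell\big)^{p-1}\le g(m)\,\mathbb E[f^p].$$

The last step is the definition of $\kappa$, applied with $t=(1-\eta_\ell)\beta_\ell$. This proves (5). □

### B.4 Proof of Theorem 3.5 (i) and (ii)

Assume $f\ge0$. The Halberstam–Richert and Mertens estimates give

$$\sum_{m\le Z}g(m)\lesssim\frac Z{\log Z}\prod_{\ell\le Z}\Big(1+\frac{g(\ell)}{\ell-1}\Big)\lesssim Z(\log Z)^{\kappa-1}.$$

By Lemma 3.4 with $s=1/2$ and partial summation,

$$\int\max_{m\le X}(A_mf)^p\le X^{1/2}\sum_{m\le X}\frac{g(m)}{m^{1/2}}\int f^p\lesssim\rho(X)^p\int f^p.$$

This is (i). We prove (ii) in three steps.

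**Step 1: prime powers.** Let $q$ range over prime powers. For $F\ge0$ and $Y\ge2$, we claim that

$$\sum_{q\ge Y}\big|\{A_qF>\lambda q^{1/p}\}\big|\lesssim\frac1{\lambda^p\log Y}\int F^p.\tag{6}$$

By scaling, take $\lambda=1$. The values $F\le q^{1/p}/2$ contribute at most $q^{1/p}/2$ to $A_qF$. Markov's inequality for the remaining part bounds the left side by

$$2\int F\sum_{Y\le q<(2F)^p}q^{-1/p}.$$

By Chebyshev's estimate and partial summation, the inner sum is $\lesssim F^{p-1}/\log Y$. This proves (6).

**Step 2: one block of resolutions.** Put $Y_i:=2^{2^i}$ and $I_i:=[Y_i,Y_{i+1})\cap\mathbb N$ for $i\ge0$. We claim that, uniformly in $i$,

$$\Big|\Big\{\max_{m\in I_i}\frac{A_mf}{\rho(m)}>\lambda\Big\}\Big|\lesssim\lambda^{-p}\int f^p.\tag{7}$$

For $0\le j\le i$, let $S_j$ be the set of positive integers below $Y_{i+1}$ whose prime factors are all below $Y_{j+1}$. Define

$$F_j:=\max\{n^{-1/p}A_nf:\ n\in S_j,\ n>Y_i/Y_{j+1}\}.$$

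Given $m\in I_i$, write $m=qn$, where $q$ is the largest prime power dividing $m$. Then $q$ and $n$ are coprime, and $q\in I_j$ for some $j\le i$. The integer $n$ occurs in the definition of $F_j$, so

$$m^{-1/p}A_mf\le q^{-1/p}A_qF_j.\tag{8}$$

We estimate $F_j$ by Rankin's trick. Let $\delta:=2^{-j-1}\le1/2$, so that $Y_{j+1}^\delta=2$. Every $n$ occurring in $F_j$ satisfies $n^{-\delta}\le2^{1-2^{i-j-1}}$. Lemma 3.4 with $S=S_j$ and $s=1-\delta$ yields

$$\int F_j^p\le2^{1-2^{i-j-1}}\prod_{\ell<Y_{j+1}}\Big(1+\frac{g(\ell)}{\ell^{1-\delta}-1}\Big)\int f^p.$$

For these primes, $\ell^\delta\le2$ and $\ell^{1-\delta}\ge\sqrt2$. Hence

$$\frac1{\ell^{1-\delta}-1}=\frac1\ell+O\Big(\frac{\delta\log\ell}\ell+\frac1{\ell^2}\Big),$$

and Mertens' estimates bound the product by $O(2^{j\kappa})$. By (8) and (6),

$$\Big|\Big\{\max_{m\in I_i}m^{-1/p}A_mf>\lambda\Big\}\Big|\lesssim\lambda^{-p}\sum_{j\le i}2^{j(\kappa-1)}\,2^{-2^{i-j-1}}\int f^p\lesssim\lambda^{-p}\,2^{i(\kappa-1)}\int f^p.$$

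Since $\rho(m)^p\asymp m\,2^{i(\kappa-1)}$ on $I_i$, this is (7).

**Step 3: all blocks.** Again take $\lambda=1$. Put $H_i:=Y_i^{3/(p-1)}$. Split $f=f_i^-+f_i+f_i^+$ according to whether the value of $f$ lies in

$$[0,\rho(Y_i)/3],\qquad(\rho(Y_i)/3,H_i],\qquad\text{or}\qquad(H_i,\infty).$$

For $m\in I_i$, we have $A_mf_i^-\le\rho(m)/3$. Markov's inequality gives

$$\sum_{m\in I_i}\big|\{A_mf_i^+>\rho(m)/3\}\big|\le3Y_i^2H_i^{1-p}\int f^p=\frac3{Y_i}\int f^p,$$

which is summable in $i$.

By (7), the set on which $A_mf_i>\rho(m)/3$ for some $m\in I_i$ has measure $\lesssim\int f_i^p$. The middle intervals have bounded overlap, since the logarithms of both endpoints are $\asymp2^i$ for large $i$. Thus $\sum_i\int f_i^p\lesssim\int f^p$. Together with Markov's inequality for $m=1$, this proves the maximal inequality.

Finally, $\limsup_mA_mf/\rho(m)$ does not change when $f$ is replaced by $f1_{\{f>H\}}$. Applying the maximal inequality to this function and letting $H\to\infty$ shows that the limit superior vanishes almost everywhere. □

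### B.5 Proof of Theorem 3.5 (iii) and (iv)

**The test sets.** Let $X$ be large and $\Pi:=\prod_{\ell\le X}\ell$. The residues

$$\xi_\ell(x):=\lfloor\Pi x_1\rfloor\bmod\ell\in\{0,\dots,\ell-1\}\qquad(\ell\le X)$$

are independent and uniform. For squarefree $m$, define

$$\alpha(m):=\prod_{\ell\mid m}\frac{\lceil(1-1/p)\ell\rceil}\ell,\qquad h(m):=\prod_{\ell\mid m}(1-\alpha(\ell))\,\alpha(\ell)^{p-1}.$$

Then $0\le h(\ell)\le1$ and $h(\ell)=\kappa+O(1/\ell)$.

For $m\mid\Pi$, let $U_m$ be the set on which $\xi_\ell\ge\alpha(\ell)\ell$ holds exactly for the primes dividing $m$. These sets are disjoint. Write $U:=U_1$, which has positive measure.

Translation by a uniform element of $\Lambda_m$ makes $(\xi_\ell)_{\ell\mid m}$ uniform and fixes the other residues. Therefore

$$A_m1_U=\alpha(m)\ \text{ on }U_m,\qquad|U_m|=h(m)\,\alpha(m)^{-p}\,|U|.\tag{9}$$

Since $\alpha(n)\ge(1-1/p)^{\log_2n}$, there is $c=c(p)\in(0,1/4]$ such that $\alpha(n)^p/n\ge X^{-1/4}$ for every squarefree $n\le X^c$. In the rest of this proof, $n$ ranges over these integers. We have

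$$\sum_n\frac{h(n)}n\gtrsim(\log X)^\kappa.\tag{10}$$

Indeed, give the weight $h(m)/m$ to each squarefree $m$ whose prime factors are at most $X^{c/4}$. The total weight is $\prod_{\ell\le X^{c/4}}(1+h(\ell)/\ell)\asymp(\log X)^\kappa$. The weighted mean of $\log m$ is at most $\sum_{\ell\le X^{c/4}}(\log\ell)/\ell\le\frac c2\log X$. By Markov's inequality, at least half of the weight lies on $m\le X^c$.

**Proof of (iii).** The integers $m=n\ell$ with $\sqrt X<\ell\le X/n$ are distinct, squarefree, and lie in $(1,X]$. By (9), Chebyshev's estimate and (10),

$$\int\max_{m\le X}|A_m1_U-1_U|^p\ge|U|\sum_{n,\ell}h(n)h(\ell)\gtrsim|U|\frac X{\log X}\sum_n\frac{h(n)}n\gtrsim\rho(X)^p|U|.$$

**Proof of (iv).** Keep only those $m=n\ell$ with $\sqrt X<\ell\le X\alpha(n)^p/n$. The upper endpoint is at least $X^{3/4}$. Let $V$ be the union of the corresponding sets $U_m$. Then

$$|V|\gtrsim|U|\sum_n\frac{h(n)}{\alpha(n)^p}\cdot\frac{X\alpha(n)^p}{n\log X}\gtrsim\rho(X)^p|U|.$$

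On each of these sets, since $\sqrt X<m\le X$,

$$(A_m1_U)^p=\alpha(m)^p\gtrsim\alpha(n)^p\ge m/X\gtrsim\rho(m)^p/\rho(X)^p.$$

Hence, for a suitable constant $C$, the function $f:=C\rho(X)1_U$ has two properties. First, $\int f^p\lesssim|V|$. Second, every $x\in V$ admits $m>\sqrt X$ with $A_mf(x)\ge\rho(m)$.

We now use random translations, as in Stein (1961). For each $j\ge1$, choose $X=X_j$ large enough for the construction above and such that $\varepsilon_M\le4^{-j}/j!$ for all $M>\sqrt{X_j}$. The union of $\lceil j/|V|\rceil$ independent uniform translates of $V$ misses a set of expected measure at most $e^{-j}$. Fix translates whose union $V_j$ has measure at least $1-e^{-j}$, and let $f_j$ be the maximum of the same translates of $f$. Then $f_j$ is bounded and $\int f_j^p\lesssim j$. Define

$$a(x):=\sum_{j\ge1}a_j(x),\qquad a_j(x):=2^{-j}f_j(j!\,x).\tag{11}$$

This function belongs to $L^p$. By the Borel–Cantelli lemma, almost every $x$ satisfies $j!\,x\in V_j$ for all large $j$. For such $x$ and $j$, choose $m>\sqrt{X_j}$ with $A_mf_j(j!\,x)\ge\rho(m)$, and put $M_j:=j!\,m$. By (4),

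$$A_{M_j}a_j(x)\ge2^{-j}\rho(m)\ge\frac{2^{-j}}{j!}\rho(M_j)\ge2^j\varepsilon_{M_j}\rho(M_j).\tag{12}$$

Since $a\ge a_j$, this proves (iv). □

### B.6 Proof of Theorem 3.6

Part (i) follows from (2) and Theorem 3.5 (ii). We prove (ii).

**Step 1: the response to a concentrated input.** Let $\tilde a\ge0$ be $\Lambda_{N_0}$-periodic, with $N_0>k_{\max}$ and $N_0\mid M$. Put $\mu:=A_M\tilde a(x)$. We claim that

$$\big|\Psi_\theta^M(\tilde a)(x)-\gamma_\infty\mu\big|\lesssim1+\tilde a(x)+\sqrt\mu\,A_M\sqrt{\tilde a}\,(x).\tag{13}$$

On the grid $x+\Lambda_M$, define

$$\Delta:=1+\min(\tilde a,\mu)+A_M\min(\tilde a,\mu).$$

Then $A_M\Delta\le2\Delta$ at every grid point. We show by induction that

$$v_t^M=\tilde a\,u_t+\mu\,w_t+O(\Delta).$$

This holds for $t=0$. If it holds for $t$, then $A_Mv_t^M=\mu(u_t+w_t)+O(\Delta)$. By (3), the next pre-activation is $\tilde a\,z+\mu z'+O(\Delta)$, where

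$$z=W_tu_t,\qquad z'=W_tw_t+R_t^0(u_t+w_t).$$

Since $\sigma_\infty$ is Lipschitz and positively homogeneous,

$$\big\|\sigma_\infty(\tilde az+\mu z')-\tilde a\,\sigma_\infty(z)-\mu\,\sigma_\infty(z')\big\|\le2\operatorname{Lip}(\sigma_\infty)\min(\tilde a\|z\|,\mu\|z'\|)\lesssim\Delta.$$

As $\sigma-\sigma_\infty$ is bounded, the induction closes. Applying $Q$ and using $\min(\tilde a,\mu)\le\sqrt{\mu\tilde a}$ gives (13).

**Step 2: the error term is negligible.** Enlarging $\varepsilon_M$ only strengthens the claim, so assume $\varepsilon_M\ge1/\log\log(M+16)$. Let $a$ be given by (11). Since $\sqrt a\in L^{2p}$ and $\kappa_{2p}<\kappa_p$, Theorem 3.5 (ii) gives, almost everywhere,

$$(A_M\sqrt a)^2=o\big(\rho_{2p}(M)^2\big)=o\big(\rho_p(M)(\log M)^{-(\kappa_p-\kappa_{2p})/p}\big)=o\big(\varepsilon_M\rho_p(M)\big).\tag{14}$$

Fix $x$ at which (12) holds for all large $j$, (14) holds, and $a$ is finite on every grid through $x$. These points form a set of full measure that does not depend on the network.

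Given a network, choose $j_0>k_{\max}$ and put $\tilde a:=\sum_{j\ge j_0}a_j$. This function is $\Lambda_{j_0!}$-periodic. The difference $a-\tilde a$ is bounded, so by (1) it changes the outputs by an amount bounded in $M$.

By (12), for all large $j$,

$$\mu_j:=A_{M_j}\tilde a(x)\ge2^j\varepsilon_{M_j}\rho(M_j),$$

which tends to infinity. By (14), $A_{M_j}\sqrt{\tilde a}\,(x)=o(\sqrt{\mu_j})$. Hence (13) gives

$$\Psi_\theta^{M_j}(a)(x)=(\gamma_\infty+o(1))\,\mu_j.$$

Every $N$ divides $M_j$ for large $j$, and $\Psi_\theta^N(a)(x)$ is a fixed finite number. Since $\gamma_\infty\neq0$, we conclude that $E_{N,M_j}(a)(x)/(\varepsilon_{M_j}\rho(M_j))\to\infty$. □

### B.7 Proof of Theorem 3.7

Write $A_N|a|=f(N\,\cdot)$, so that $\|f\|_p\le\|a\|_p$. Since $A_{mN}=A_{mN}A_N$, identity (4) gives $A_{mN}|a|(x)=(A_mf)(Nx)$. The upper bound follows from (2) and Theorem 3.5 (i).

For the lower bound, mollify the indicator in Theorem 3.5 (iii). The maximum there is over finitely many operators, so it is continuous in $L^p$. We obtain a nonzero smooth $f$ with $0\le f\le1$ and

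$$\Big\|\max_{m\le X}|A_mf-f|\Big\|_p\gtrsim\rho(X)\|f\|_p.$$

Put $a_\tau(x):=\tau f(Nx)$ and $M=mN$. Let $\dot v_t$ be the derivative of $v_t^M$ at $\tau=0$. Differentiating (3) and separating the mean gives

$$A_M\dot v_{t+1}=J_t(W_t+R_t^0)A_M\dot v_t,\qquad\dot v_{t+1}-A_M\dot v_{t+1}=J_tW_t(\dot v_t-A_M\dot v_t).$$

Therefore

$$Q\dot v_T(x)=\big(QJ_{T-1}W_{T-1}\cdots J_0W_0P\big)f(Nx)+\gamma_0\,(A_mf)(Nx).$$

Neither the first term nor $\Psi_\theta^{mN}(0)$ depends on $m$. Consequently,

$$\lim_{\tau\downarrow0}\tau^{-1}E_{N,mN}(a_\tau)(x)=|\gamma_0|\,|A_mf-f|(Nx).$$

By Fatou's lemma, $\|\max_{m\le X}E_{N,mN}(a_\tau)\|_p\gtrsim\rho(X)\|a_\tau\|_p$ for all small $\tau>0$, with a constant independent of $N$ and $X$. □
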